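# Exact Round-Robin Arc-Balancing: Undecidable Halting and Uncomputable Limit Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The round-robin arc-balancing algorithm of Tarjan, Ward, Zhang, Zhou, and Mao finds maximum flows by sweeping through a fixed list of arcs and evening out the excesses across each. We ask what it does in exact arithmetic with no stopping rule: does it halt, and what flow does it approach? We show that halting is undecidable. Indeed, every recursively enumerable set is the set of integers $x\ge0$ for which the algorithm halts on some fixed graph and list, with capacities affine in $x$. If the capacities are integers and each arc is listed next to its reversal, the limit is always rational, yet no algorithm computes it exactly. Both negative results hold for such lists even if only one edge, apart from those at the source and sink, is ever saturated. If the two arcs of one edge may be listed apart, halting is undecidable with no such saturated edge, and the limit can be transcendental.

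## 1 Introduction

Arc-balancing [15] is among the simplest of maximum flow algorithms. It chooses an arc and sends flow along it until the two ends have equal excess or the arc is saturated. Its inventors observed that this can go on forever. They supplied a stopping rule, under which the round-robin version makes $O(n^2\log(nU))$ passes on an $n$-vertex network with integer capacities at most $U$. But on some networks the algorithm halts by itself, and on all others it converges. It is natural to ask which networks are which, and which of the many possible balanced pseudoflows the algorithm selects.

One might expect easy answers. Every move decreases a convex quadratic function, and no move amplifies anything. If no arc is ever saturated except at the source and sink, and opposite arcs are processed together, both questions are exercises in linear algebra.

We show that one edge that can be saturated is enough to make the algorithm a universal computer. Whether it halts is then undecidable, even on a fixed graph with a fixed list of arcs. The limit behaves in a stranger way. For integer capacities and lists that keep opposite arcs together, it is always rational, however irregularly the saturations occur. Nevertheless there is no algorithm that writes it down, and no computable bound on its denominators. The negative results carry over to the star-balancing algorithm for bipartite parametric networks. For lists that separate opposite arcs, rationality fails too.

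The rest of this section fixes terminology, and Section 2 reviews earlier work. Section 3 proves convergence and rationality. Section 4 reduces counter machines to a scalar recurrence with one nonlinearity, and Section 5 builds linear circuits out of averaging steps. Section 6 combines the two to obtain the negative results. Section 7 treats lists that separate opposite arcs, and Section 8 closes with open questions.

A *network* is a symmetric directed graph with $n$ vertices, a source $s$, a sink $t$, and non-negative integer capacities $c$. An *edge* $\{v,w\}$ consists of the arcs $(v,w)$ and $(w,v)$. The vertices other than $s$ and $t$, and the arcs and edges between them, are *inner*. The network is *undirected* if $c(v,w)=c(w,v)$ on every inner edge.

A *pseudoflow* is an antisymmetric function $f\le c$ on the arcs. The *excess* $e(v)$ is the net flow into $v$. An arc is *saturated* if its flow equals its capacity, and an edge is saturated if one of its arcs is. A *move* applies to an unsaturated inner arc $(v,w)$ with $e(v)>e(w)$. It increases $f(v,w)$ by the smaller of $c(v,w)-f(v,w)$ and $(e(v)-e(w))/2$. A pseudoflow is *balanced* if no move applies.

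**Exact Round-Robin Algorithm:** Saturate the arcs leaving $s$ and those entering $t$, and put zero flow on the inner arcs. Fix a list containing each inner arc once. In each *pass*, go through the list and make a move on each arc to which one applies. Halt after a pass with no move.

Arithmetic is exact throughout. The list is *paired* if each arc is adjacent to its reversal. A paired list is in effect a list of edges, and a *visit* to $\{v,w\}$ replaces $f(v,w)$ by the point of $[-c(w,v),c(v,w)]$ nearest to $f(v,w)+(e(v)-e(w))/2$.

A *family* is a graph and a list, together with a capacity of the form $ax+b$ for each arc, where $a$ and $b$ are non-negative integers. It gives one network for each integer $x\ge0$. We write $y^+$ for $\max\{y,0\}$.

## 2 Related Work

**Flow Algorithms.** Arc-balancing is related to the multi-commodity algorithm of Awerbuch and Leighton [2]. The Ford-Fulkerson method can also run forever, but only with irrational capacities. Zwick [16] found the smallest examples, and Backman and Huynh [3] studied transfinite runs. Disser and Skutella [7] showed that predicting the behavior of the network simplex and successive shortest path algorithms is NP-hard. Those algorithms are finite, so their behavior is decidable.

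**Averaging and Coordinate Descent.** With a paired list, the algorithm is cyclic coordinate descent on $\sum e(v)^2$ subject to the capacity bounds. This is an instance of Hildreth's method [8], whose iterates converge by a theorem of Luo and Tseng [11]. Without bounds it is the Gauss-Seidel method on a singular system, whose limit is classical [9]. We have not seen rationality of the limit proved in the presence of bounds. Bounds on the total movement in averaging processes, of which Lemma 1 is a simple case, appear in the work of Chazelle [5]. Shi et al. [13] ask which sequences of pairwise averages reach exact agreement in finite time.

**Undecidable Dynamics.** Piecewise-linear maps can simulate Turing machines, as shown by Koiran, Cosnard, and Garzon [10] and by Siegelmann and Sontag [14]. Blondel et al. [4] proved that stability and mortality of saturated linear systems are undecidable. Chazelle [6] obtained universality for averaging systems whose communication graph is chosen by a state-dependent rule. The first step of our Lemma 2 is a simulation in this tradition. These constructions are free to choose the linear maps or the switching rule. We have only equal-weight averages of two numbers, taken in a fixed order, and one capacity bound.

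## 3 Convergence and Rational Limits

Let $\Psi$ be the sum of $|e(v)-e(w)|$ over all unordered pairs of inner vertices.

**Lemma 1.** *For any list, the total amount of flow moved from any moment on is at most half the current value of $\Psi$. The pseudoflow converges to a balanced pseudoflow.*

*Proof.* A move of amount $a$ on $(v,w)$ decreases $|e(v)-e(w)|$ by $2a$. By convexity, it does not increase $|e(v)-e(z)|+|e(w)-e(z)|$ for any third vertex $z$. This gives the bound, and hence convergence. The amount that a move on a given arc would send is a continuous function of the pseudoflow. It tends to zero along the times at which that arc is processed, so it is zero in the limit. ∎

An edge may become saturated and unsaturated infinitely often, with no periodic pattern. Thus we cannot find the limit by summing a geometric series. We use a conservation law instead.

**Theorem 1.** *For any network with integer capacities and any paired list, the limit pseudoflow is rational.*

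*Proof.* Orient the inner edges and number them in list order. Regard a pseudoflow as a vector $f$ indexed by these edges. Its vector of inner excesses is $e(f)=e(0)+Bf$, where $B$ is the incidence matrix, with columns $B_j$. Let $L$ be the lower triangle of $B^TB$, including the diagonal. The diagonal entries equal 2, so
$$g^TLg=\tfrac12\|Bg\|^2+\|g\|^2\quad\text{for every } g. \tag{1}$$

Let $f_i$ be the pseudoflow after $i$ passes. Call an edge *free* if all but finitely many visits to it leave its ends with equal excess. Any other edge is saturated infinitely often, hence also in the limit, so its limit flow is an integer.

Choose $T$ such that after $T$ passes every visit to a free edge leaves equal excesses. For a free edge $j$ and $i\ge T$, this says that
$$B_j^Te(f_i)+\bigl(L(f_{i+1}-f_i)\bigr)_j=0 .$$
Let $H$ be the space of vectors $h$ that are supported on the free edges and satisfy $Bh=0$. Multiplying by $h_j$ and summing over $j$ gives $h^TLf_{i+1}=h^TLf_i$ for all $h\in H$. Therefore the limit $f$ satisfies three conditions:

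1. On each edge that is not free, $f$ has a specified integer value.
2. $B_j^Te(f)=0$ for each free edge $j$.
3. $h^TLf=h^TLf_T$ for each $h\in H$.

Since $f_T$ is rational and $H$ has a rational basis, this is a rational linear system. Let $g$ be the difference of two solutions. By the first condition, $g$ is supported on the free edges. By the second, $g^TB^TBg=0$, so $g\in H$. By the third, $g^TLg=0$, so $g=0$ by (1). The solution is unique and hence rational. ∎

Without saturation, both of our questions have simple answers.

**Proposition 1.** *Suppose the list is paired and no inner edge is ever saturated. Then the algorithm halts within $n-1$ passes or not at all, and its limit can be computed in polynomial time.*

*Proof.* A pass acts on the vector $e\in\mathbb R^{n-2}$ of inner excesses as a fixed linear map $\Pi$. Every move decreases $\Psi$, so pass $i+1$ makes no move exactly when $\Pi^i(\Pi-I)e=0$ for the initial $e$. The kernels of the powers $\Pi^i$ stop growing by $i=n-2$. The limit solves the system in the proof of Theorem 1 with $T=0$ and all edges free. ∎

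## 4 Counter Machines and Rectified Recurrences

One edge provides one nonlinear operation per pass. We therefore need a model of computation with one nonlinear operation per step and the same coefficients at every step. For a sequence $u$ and an order $d$, let $W_i=u_{i-1}+\dots+u_{i-d}$.

**Lemma 2.** *Let $X$ be a recursively enumerable set of non-negative integers. There are positive integers $d$ and $A$, integers $a_1,\dots,a_d$ of absolute value at most $A$, and for each $x\ge0$ a sequence $(u_i)_{i\in\mathbb Z}$ of non-negative integers, such that:*

*(a) $u_i=(a_1u_{i-1}+\dots+a_du_{i-d})^+$ for all $i\ge1$.*

*(b) $u_0=x+1\le W_0$, and for each $i\le0$ the term $u_i$, as a function of $x$, is $0$, $1$, $x$, or $x+1$.*

*(c) The sequence has a last nonzero term if and only if $x\in X$.*

*(d) $u_{i-d-1}\le2W_i$, unless $u_{i-d-1}$ is the last nonzero term.*

*Proof.* The set $X$ is the set of inputs on which some counter machine halts [12]. Such a machine has finitely many counters. The first starts at $x$ and the others start at zero. An instruction does one of three things:

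- It increments a counter and jumps.
- It tests a counter, jumps to one place if the counter is zero, and otherwise decrements it and jumps to another.
- It halts.

We may assume that the machine empties its counters before halting.

*A vector recurrence.* We first simulate the machine by $z(\tau+1)=(Mz(\tau))^+$. The coordinates of $z$ form two layers. The first layer holds the counters and, for each instruction $q$, an indicator $\pi_q$ that $q$ is current. The second layer receives a copy of the first and, for each test $q$ of a counter $C$, the value $\zeta_q=(\pi_q-C)^+$.

The possible transitions have indicators $\pi_q$ for an increment, $\zeta_q$ for a test that finds zero, and $\pi_q-\zeta_q$ for a test that decrements. Each new instruction indicator is the sum of the indicators of the transitions leading to it. Each new counter is the old one, plus the indicators of its increments, minus those of its decrements. So the new first layer is a linear function of the second.

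Start with the second layer zero. The layers then take turns, and two steps simulate one instruction. The matrix $M$ is integral and has zero diagonal. A halt instruction has no transition, so $z$ becomes zero exactly when $x\in X$. The sum $|z|$ of the coordinates drops by at most one per step, so
$$|z(\tau-1)|\le2|z(\tau)|\quad\text{whenever }\tau\ge1\text{ and }|z(\tau)|>0. \tag{2}$$

*Guards.* Fix an integer $K\ge\sum_{j,k}|M_{jk}|$. Append three *guard* coordinates with a common value $G$, where $G(0)=x+1$ and $G(\tau+1)=K|z(\tau)|$. We keep the notation $|z|$ for the sum of the original coordinates. Then $G(\tau)\ge|z(\tau)|$ for all $\tau$. From now on $M$ denotes the enlarged matrix, of order $r$. Its diagonal and its guard columns are zero, and its entries have absolute value at most $K$.

*Time slots.* We list the coordinates one at a time, at positions with distinct sums. Let $P=4^{r+1}$. Put $u_{\tau P+4^j}=z_j(\tau)$ for $\tau\ge0$ and $1\le j\le r$, and let all other terms be zero. A sum of at most three of the numbers $4^j$ is less than $P$ and involves no carries in base four. Its residue modulo $P$ therefore determines the multiset of its summands.

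Let $d=2P$ and $A=3K$. For $1\le\ell\le d$ define:

- $a_\ell=M_{jk}$ if $\ell=P+4^j-4^k$ with $j\ne k$;
- $a_\ell=0$ for every other $\ell$ congruent modulo $P$ to some $4^j-4^k$, where $j=k$ is allowed;
- $a_\ell=-3K$ for all remaining $\ell$.

We verify the recurrence for every $i>4^r$.

Suppose first that $i=\tau P+4^j$, so that $\tau\ge1$. A term at position $\tau'P+4^k$ has lag congruent to $4^j-4^k$. Its coefficient is thus zero unless the lag equals $P+4^{j'}-4^{k'}$ for some $j'\ne k'$. In that case $\{j,k'\}=\{j',k\}$, which forces $j'=j$, $k'=k$, and $\tau'=\tau-1$. Since $M_{jj}=0$, the sum $\sum a_\ell u_{i-\ell}$ equals $(Mz(\tau-1))_j$, as required.

Suppose next that $i$ is not congruent to any $4^j$. We must show that the sum is at most zero, and we show this separately for the terms coming from each $z(\tau)$. Assume that one of these terms, that of coordinate $h$, is positive. Then
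$$i=\tau P+4^h+P+4^j-4^k\quad\text{with } M_{jk}>0 .$$
So $k\ne j$ and $k$ is not a guard. Also $k\ne h$, by the assumption on $i$.

Choose a guard $g\notin\{h,j\}$. Its lag is $P+4^h+4^j-4^k-4^g$, which lies between $1$ and $d$. If this lag were congruent to some $4^{j'}-4^{k'}$, the multisets $\{h,j,k'\}$ and $\{k,g,j'\}$ would be equal. This is impossible, because $k$ and $g$ are distinct and neither is in $\{h,j\}$. Hence guard $g$ contributes $-3KG(\tau)$. The other coordinates together contribute at most $K(|z(\tau)|+2G(\tau))\le3KG(\tau)$.

Shift the indices so that position $4^r$, the last guard of $z(0)$, becomes position 0. This gives (a), (b), and (c).

For (d), consider a nonzero term belonging to $z(\tau)$. It is at most $G(\tau)$. If $|z(\tau)|>0$, then $G(\tau)\le2G(\tau+1)$, by (2) or, for $\tau=0$, by definition. The next $d$ terms include a guard of $z(\tau+1)$, so (d) holds. If $|z(\tau)|=0$, the term is one of three equal guards, and the third is the last nonzero term of the sequence. ∎

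## 5 Linear Circuits via Averaging

In this section capacities are large enough that a visit to an edge simply averages two excesses. A *register* is a pair of vertices $v,\bar v$ with $e(\bar v)=-e(v)$. We say that register $v$ *holds* $e(v)$. The same pair in the other order is the register $\bar v$, which holds the negative. We use two operations.

> **Mix$(v,w)$:** Visit $\{v,w\}$ and $\{\bar v,\bar w\}$. Both registers now hold the average of their old values.
>
> **Clear$(v)$:** Take a new register $w$ holding zero. Do Mix$(v,w)$ and then Mix$(v,\bar w)$. Both registers now hold zero.

A *circuit* is a sequence of these operations that visits no edge twice. It has *main* registers and *auxiliary* registers. The auxiliary ones hold zero before and after the circuit runs, so it can be run again in the next pass. A circuit never uses an edge $\{v,\bar v\}$.

**Lemma 3.** *Consider a simultaneous assignment in which the new value of each main register is a sum of terms, each equal to $\pm2^{-k}$ times the old value of a main register. If there are at most $N$ terms in all and every exponent $k$ is at least $2N+1$, then some circuit performs the assignment. At one point in this circuit all main registers hold zero.*

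*Proof.* The circuit has five stages.

1. For each term, mix the register it reads with a new register. If this is the $a$th term to read that register, the new register receives $2^{-a}$ times the old value.
2. Clear the main registers.
3. For each term, pass its value along a path of $\ell$ further new registers by successive mixes. This multiplies it by $2^{-\ell}$.
4. For each term, mix the last register of its path with the register to be written. If the sign is negative, use the last register in reverse order. If this is the $b$th term from the end to write that register, its value enters the final result with weight $2^{-b}$.
5. Clear the registers on the paths.

Since $a,b\le N$, we can take $\ell=k-a-b\ge1$. Different terms use different auxiliary registers and each path has at least two, so no edge is repeated. ∎

We use such a circuit to feed a register with a linear function of the amounts recently sent across it.

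**Lemma 4.** *For all positive integers $J$ and $R$ there is a power of two $\gamma\le1/(3JR)$ with the following property. Let each of $\beta_1,\dots,\beta_J$ be a sum of at most $R$ signed powers of two, each of absolute value at most $\gamma$. Then there is a circuit with a main register $p$ that behaves as follows.*

*Prescribe any numbers $\Delta_0,\dots,\Delta_{1-J}$. In round $i=1,2,\dots$, send an arbitrary amount $\Delta_i$ from $p$ to $\bar p$ and then run the circuit. With suitable initial values, at the start of every round $i$ each register holds a fixed rational linear function of $\Delta_{i-1},\dots,\Delta_{i-J}$, and $p$ holds*
$$y_i=\sum_{j=1}^J\beta_j\Delta_{i-j}.$$
*At one point in the circuit $p$ holds zero.*

*Proof.* Let $N=(J+1)(2R+1)$, $\varepsilon=2^{-2N-1}$, and $\gamma=\varepsilon^{J+1}$. The main registers are $p,p',h_1,\dots,h_J$. At the start of round $i$, we maintain that $p$ holds $y_i$, that $p'$ holds $\varepsilon y_i$, and that $h_j$ holds $\varepsilon^{j+1}\Delta_{i-j}$.

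After the transfer, $p$ holds $y_i-\Delta_i$, so $\Delta_i=\varepsilon^{-1}p'-p$. The invariant is restored by the assignment
$$h_1\leftarrow\varepsilon p'-\varepsilon^2p,\qquad h_j\leftarrow\varepsilon h_{j-1}\ \ (j\ge2),\qquad p\leftarrow Y,\qquad p'\leftarrow\varepsilon Y,$$
where
$$Y=\beta_1(\varepsilon^{-1}p'-p)+\sum_{j=2}^J\beta_j\varepsilon^{-j}h_{j-1}.$$
Expanding the $\beta_j$ gives at most $N$ terms, each with a coefficient $\pm2^{-k}$ of absolute value at most $\varepsilon$. Apply Lemma 3. ∎

## 6 Halting and Limits with One Saturated Edge

We now join $p$ and $\bar p$ by a *special edge*, whose capacity bound supplies the nonlinearity. Two obstacles remain. Circuits only attenuate, so we run a geometrically decaying copy of the recurrence. Also, the edge retains its flow, which must be pushed back to the bound after each use. We compute on even passes and push back on odd ones. The decay makes this possible, because older values are much larger than the one to be removed.

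**Coefficients.** Fix $X$, and take $d$, $A$, $a_\ell$, and $u$ from Lemma 2. Take $\gamma$ from Lemma 4 with $J=2d+2$ and $R=d(A+1)+1$. Let $\rho\le\gamma/(2A+2)$ be a power of two. Let $\delta$ be either $0$ or $\rho^{d+1}$; these two choices will give our two theorems. Define
$$\alpha_{2\ell}=a_\ell\rho^\ell,\quad\alpha_{2\ell+1}=-\gamma\quad(1\le\ell\le d),\qquad\alpha_{2d+2}=0,\qquad\alpha_{2d+3}=\delta .$$
Put $\beta_j=-\sum_{\ell>j}\alpha_\ell$ for $1\le j\le J$, and put $\alpha_1=1+\beta_1$, so that the $\alpha_\ell$ sum to one. The $\beta_j$ satisfy the hypothesis of Lemma 4. Since $JR\gamma\le1/3$, we have
$$\sum_j|\beta_j|\le\tfrac13,\qquad0\le\alpha_1\le2,\qquad dA\rho\le1. \tag{3}$$

**The Family.** The inner graph consists of the circuit of Lemma 4 and the special edge. The list visits the special edge and then runs the circuit. The special edge has capacity $\kappa=x+1$ in each direction.

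For $i\ge0$, let $\varphi_i$ be the value of $\kappa+f(p,\bar p)$ after $i$ passes. Thus $\varphi_0=\kappa=u_0$, and $\varphi_i=0$ means that $(\bar p,p)$ is saturated. Our goal is the pattern
$$\varphi_{2i}=\rho^iu_i,\qquad\varphi_{2i+1}=0. \tag{4}$$
Use (4) to define $\varphi$ at negative indices, put $\Delta_i=\varphi_i-\varphi_{i-1}$, and initialize the registers as in Lemma 4.

By Lemma 2(b), the initial excesses are affine in $x$ with rational coefficients. Multiply them, and the capacity of the special edge, by a common denominator. This multiplies the whole run by a constant, which we omit from the notation. Realize an excess $ax+b$ at $v$ by setting $c(s,v)=a^+x+b^+$ and $c(v,t)=(-a)^+x+(-b)^+$.

Initially $\Psi\le E(x+1)$ for some positive integer $E$ independent of $x$. Give each circuit edge capacity $E(x+1)$ in both directions. By Lemma 1, no circuit edge is ever saturated. This completes an undirected family with a paired list.

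By Lemma 1, $\Delta_i\to0$, so all inner excesses tend to zero. The limit is therefore a flow. It saturates the arcs leaving $s$, so it is a maximum flow.

**The Run.** In pass $i$, the visit to the special edge makes $\varphi_i$ the point of $[0,2\kappa]$ nearest to
$$\varphi_{i-1}+y_i=\varphi_{i-1}+\sum_{j=1}^{J}\beta_j\Delta_{i-j}=\sum_{\ell=1}^{2d+3}\alpha_\ell\varphi_{i-\ell}. \tag{5}$$

**Lemma 5.** *If $\delta=0$ or $x\notin X$, then (4) holds after every pass. Otherwise it holds through pass $2(\omega+d+1)$, where $u_\omega$ is the last nonzero term.*

*Proof.* We use induction on the passes. In pass $2i$, the sum (5) equals $\rho^i\sum a_\ell u_{i-\ell}$, whose positive part is $\rho^iu_i$. Parts (a) and (b) of Lemma 2 give $u_i\le(dA)^i\kappa$ for $i\ge0$. Hence $\rho^iu_i\le\kappa$ by (3), and the upper bound $2\kappa$ is not reached.

In pass $2i+1$, the sum (5) equals
$$\rho^i\Bigl(\alpha_1u_i-\gamma\sum_{\ell=1}^d\rho^{-\ell}u_{i-\ell}+\delta\rho^{-d-1}u_{i-d-1}\Bigr). \tag{6}$$
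The first term in the parentheses is at most $2AW_i$, by (3) and parts (a) and (b) of Lemma 2. The second is at most $-(\gamma/\rho)W_i\le-(2A+2)W_i$. The third is zero if $\delta=0$. Otherwise it is $u_{i-d-1}$, which in the stated range is at most $2W_i$ by Lemma 2(d). So (6) is at most zero, and $\varphi_{2i+1}=0$. ∎

**Theorem 2.** *A set $X$ of non-negative integers is recursively enumerable if and only if there is a family on which the exact round-robin algorithm halts precisely for $x\in X$. The family can be taken to be undirected, with a paired list and with only one inner edge that is ever saturated.*

*Proof.* The halting set of a family is recursively enumerable, since the algorithm can be simulated in rational arithmetic. Conversely, take $\delta=0$. If $x\in X$, then $\Delta_i=0$ for all large $i$ by (4). All registers then hold zero and no move applies. If $x\notin X$, the flow on the special edge changes infinitely often. ∎

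Taking $X$ undecidable gives a single graph and list for which halting is undecidable. On this family no computable function of $x$ bounds the length of the runs that halt.

The other choice of $\delta$ records the outcome in the limit.

**Theorem 3.** *For every recursively enumerable set $X$ there is an undirected family, with a paired list and only one inner edge that is ever saturated, whose limit is a maximum flow that saturates this edge if and only if $x\notin X$. If $X$ is undecidable, no algorithm computes these rational limits exactly from $x$, and no computable function of $x$ bounds their denominators.*

*Proof.* Take $\delta=\rho^{d+1}$. If $x\notin X$, then $\varphi$ vanishes at all odd indices, so its limit is zero and the edge is saturated.

Let $x\in X$ and $T=2(\omega+d+1)$. By Lemma 5, $\varphi_i=0$ for $2\omega<i\le T$. By (6), $\varphi_{T+1}=\eta$, where $\eta=\delta\rho^\omega u_\omega$ and $0<\eta\le\kappa$.

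For $i\ge T+2$, the value $y_i$ involves only increments with index at least $T+2-J=2\omega+2$. Among those with index at most $T+1$, the only nonzero one is $\Delta_{T+1}=\eta$. Let $S=\sum_{i\ge T+2}|\Delta_i|$, which is finite by Lemma 1. Since $|\Delta_i|\le|y_i|$, the first inequality in (3) gives $S\le(\eta+S)/3$, that is, $S\le\eta/2$. The limit of $\varphi$ thus lies in $[\eta/2,3\eta/2]$, strictly between $0$ and $2\kappa$.

An algorithm producing the limit as a list of fractions would therefore decide $X$. Finally, $\Psi$ tends to zero on this family, and by Lemma 1 the current flow on each arc is within $\Psi/2$ of its limit. So the limit can be approximated to any prescribed accuracy. A computable bound on its denominators would let us recover it exactly. ∎

**Star-Balancing.** The round-robin star-balancing algorithm of [15] works on a bipartite network, whose left vertices are fed by $s$ and whose right vertices feed $t$. When all parametric capacities equal $\lambda$, it cycles through the right vertices. At each, it redistributes the incoming flow so as to even out the values $f(s,v)$ of the left neighbors. If the middle arcs have infinite capacity, the suggested initial flow saturates the arcs into $t$ and splits each right vertex's flow evenly among its incoming arcs.

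**Corollary 1.** *For exact round-robin star-balancing with no stopping rule, started from this even split, halting is undecidable and the limit flow cannot be computed exactly. This holds even if all parametric capacities equal $\lambda$, all middle capacities are infinite, and each right vertex has at most two left neighbors.*

*Proof.* Take a family from Theorem 2 or 3, and let its inner vertices be the left vertices. For each inner edge $\{v,w\}$ of capacity $c$, create a right vertex $b$ adjacent to $v$ and $w$, with $c(b,t)=2c$. Order these as in the list. Under the correspondence $f(v,b)=c-f(v,w)$, the even split is the zero pseudoflow, and non-negativity of the middle flows is the capacity constraint.

Give each $v$ a further right neighbor of its own, with sink capacity chosen so that initially $f(s,v)=e(v)+E'(x+1)$. Here $E'$ is an integer large enough to make these capacities non-negative. This equation is then preserved, and balancing the star at $b$ is exactly a visit to $\{v,w\}$. ∎

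## 7 Unpaired Lists

If an arc is listed apart from its reversal, the condition $e(v)>e(w)$ is itself a nonlinearity. Capacities are then unnecessary, and the conservation law behind Theorem 1 is lost.

**Theorem 4.** *Consider families in which no inner edge is ever saturated and every inner edge but one has its two arcs adjacent in the list. Every recursively enumerable set is the halting set of the exact round-robin algorithm on such a family. There is also such a network, with integer capacities, whose limit is a maximum flow with a transcendental value on some arc.*

*Proof.* Apply Lemma 4 with $J=d$, $R=A$, and $\beta_j=a_j\gamma^j$, prescribing $\Delta_i=\gamma^iu_i$ for $i\le0$. Build the family as in Section 6, but give the special edge the same large capacity as the others. List the arc $(p,\bar p)$ first. List $(\bar p,p)$ at the point of the circuit where $p$ holds zero, so that no move ever applies to it.

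Now $\Delta_i=y_i^+$, so $\Delta_i=\gamma^iu_i$ for all $i$ by induction. As in Theorem 2, the algorithm halts exactly when $x\in X$. As before, the limit is a maximum flow. Its value on $(p,\bar p)$ is a positive integer multiple of
$$\sigma=\sum_{i\ge1}\gamma^iu_i .$$

For the second claim, take $x=0$ and a machine that runs forever in stages. Stage $j$ multiplies a counter, initially set to one, by $j$, and takes $\Theta(j!)$ steps. Let $q$ be an instruction executed once per stage. The steps $\tau_1<\tau_2<\cdots$ at which $\pi_q=1$ in the first layer satisfy $\tau_{j+1}/\tau_j\to\infty$.

Before appending the guards, add one more coordinate $o$, with $z_o(0)=0$ and $z_o(\tau+1)=\theta\pi_q(\tau)$, where $\theta\in\{0,1\}$. Use the same $K$ for both values of $\theta$, so that $P$, $d$, $A$, and $\gamma$ also agree. The matrix still has zero diagonal, so the proofs of parts (a) and (b) of Lemma 2 are unchanged.

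Changing $\theta$ from 0 to 1 raises each $z_o(\tau_j+1)$ by one and each $G(\tau_j+2)$ by $K$, and changes nothing else. The two values of $\sigma$ therefore differ by a positive rational multiple of $\sum_j\gamma^{P\tau_j}$. This is a Liouville number and hence transcendental. So at least one of the two values of $\sigma$ is transcendental. ∎

## 8 Remarks

Our results do not affect the running time bound of [15]. The stopping rule ends the run after polynomially many passes, and our simulation continues in ever lower-order bits. The results do show that this truncation cannot be replaced by an exact prediction of where the algorithm is heading. They also show that the proof of Theorem 1 cannot be made effective: no algorithm finds both the free edges and the pass $T$.

When capacities play no part, a move on $(v,w)$ is the orthogonal projection of the excess vector onto the half-space $e(v)\le e(w)$. Theorem 4 thus also says that finite termination of the relaxation method for linear inequalities [1], run in cyclic order, is undecidable, even when every inequality just compares two variables.

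Two questions remain open. Our circuits erase values by cancellation around cycles, and we do not know whether halting is decidable when the inner graph is a tree. Our construction also depends on the order of the moves. We do not know whether one can decide, given a network, if *some* finite sequence of moves balances it.
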